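# A SHORT PROOF OF THE FOUR-CERTIFICATE MINIMAX RATE FOR BOUNDED PARTIALLY LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the minimax rate for a partially linear coefficient when each nuisance class has its own approximation and stochastic budget. One family with binary treatment and outcome yields all four nuisance terms of the lower bound. One calibration lemma, applied to each of the two regressions in the model, yields the upper bound. That argument runs entirely in expectation, with no exponential tail inequality, exceptional event or sample-size threshold. The proof covers every sample size, zero budgets and all three variance regimes. A separate section shortens the proof of adaptation to unknown budgets.

## 1 INTRODUCTION

A function class can fail to contain a nuisance function, and it can be hard to learn from $n$ observations. Let $(a,s)$ bound these two errors for the outcome nuisance, and let $(b,t)$ bound them for the treatment nuisance. The main theorem of Anonymous (2027), which we call the source paper, states that the minimax absolute error for the linear coefficient has order $q+\Lambda$, where

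$$q=n^{-1/2},\qquad \Lambda=(a+s^2)(b+t^2)+(s\wedge t)^2+t(a\wedge t)+s(b\wedge s).$$

We know of two proofs of this rate. The source paper verifies four mixture experiments, using two cancellation patterns and a three-point treatment. It then derives and integrates a separate tail bound for each branch of the TAME estimator of Gu (2026). Hu & Simchi-Levi (2026) also use four experiments. They import the upper bound from Gu and obtain an equivalent rate for vanishing budgets and large $n$.

Three observations shorten the argument.

1. The four experiments can be one experiment with two free amplitudes. A binary treatment suffices if its two values are adjusted to fix the residual variance (Section 4).
2. Adding $n^{-1/4}$ to both stochastic budgets does not change the rate. Above this floor, a variance bound of order $1/n$ is all the concentration needed (Lemma 3).
3. Each branch approximates an exactly unbiased statistic that contains an unknown weight. The same lemma replaces that weight in both branches (Lemma 4).

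Sections 3–5 prove the main theorem. Section 6, on which they do not depend, proves the source paper's adaptation theorem.

## 2 EXPERIMENT AND CERTIFICATES

Let $\mathcal X$ be an infinite standard Borel space. Fix $\rho=(B_0,B_{\mathcal G},v_-,v_+,c_{\rm rad})$ with positive entries, $B_0\ge3$ and $v_-\le v_+$. The data are $2n$ iid copies of $Z=(X,T,Y)$, divided into halves $\mathcal D_1,\mathcal D_2$, with

$$T=\pi_0(X)+u,\qquad Y=\beta_0T+\mu_0(X)+\varepsilon,\qquad \mathbb E(u\mid X)=\mathbb E(\varepsilon\mid X,T)=0.$$

We assume that $|\beta_0|\le3$, that $v=\mathbb Eu^2\in[v_-,v_+]$, and that $Y,T,\mu_0(X),\pi_0(X),u,\varepsilon$ are at most $B_0$ in absolute value.

A public pair $\Gamma$ consists of two classes $\mathcal G_\mu,\mathcal G_\pi$ of functions bounded by $B_{\mathcal G}$. Each comes with an enumerated countable subclass of measurable functions, its *core*. Every member of the class is the pointwise limit of a sequence from the core. This is the source paper's condition M1.

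Write $\|\cdot\|_2$ for the $L_2(P)$ norm and $\Delta\mathcal G=\mathcal G-\mathcal G$. With independent uniform signs $\epsilon_i$ and outer expectation $\mathbb E^*$, put

$$\mathfrak R(\delta;\mathcal F)=\mathbb E^*\sup_{f\in\mathcal F,\ \|f\|_2\le\delta}\Big|\frac1n\sum_{i=1}^n\epsilon_if(Z_i)\Big|.$$

For $(a,s,b,t)\in[0,1]^4$, the certificates are

$$\begin{aligned}
\inf_{g\in\mathcal G_\mu}\|g-\mu_0\|_2&\le a,&\quad \mathfrak R(\delta;\Delta\mathcal G_\mu)&\le3c_{\rm rad}s\delta\quad(\delta\ge s,\ \delta>0),\\
\inf_{g\in\mathcal G_\pi}\|g-\pi_0\|_2&\le b,&\quad \mathfrak R(\delta;\Delta\mathcal G_\pi)&\le3c_{\rm rad}t\delta\quad(\delta\ge t,\ \delta>0).
\end{aligned}$$

Let $\mathcal P(\Gamma)$ be the set of laws meeting all these conditions. The risk is

$$R=\sup_{\Gamma:\,\mathcal P(\Gamma)\ne\varnothing}\ \inf_{\widehat\beta\text{ Borel}}\ \sup_{P\in\mathcal P(\Gamma)}\mathbb E_P|\widehat\beta-\beta_0|,$$

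where the rule may depend on $\Gamma,\rho,n$ and the budgets. Constants in $\lesssim$ depend only on $\rho$, and "bounded" means bounded by such a constant.

**Standard tools.** The main proof uses three textbook inequalities.

- *Symmetrization and contraction.* If $\mathcal F$ is countable and each $\psi(z,\cdot)$ is $L$-Lipschitz and vanishes at zero, then
$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\psi(Z_i,f(Z_i))-\mathbb E\psi(Z,f(Z))\Big|\le4L\,\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\epsilon_if(Z_i)\Big|$$
(Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12).
- *Efron–Stein.* A function of $n$ independent variables that moves by at most $c$ when one variable changes has variance at most $nc^2/4$ (Boucheron et al., 2013, Corollary 3.2).
- *Finite maxima.* For $p$ functions with $|\phi_j|\le1$, we have $\mathbb E\max_j|n^{-1}\sum_i\epsilon_i\phi_j(X_i)|\le\sqrt{2\log(2p)/n}$ (Boucheron et al., 2013, Section 2.5).

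## 3 THE RATE AND THE ENVELOPE BOUNDARY

Put

$$c_\mu=\min\{1/3,\ B_{\mathcal G},\ c_{\rm rad}/2\},\qquad c_\pi=\min\{c_\mu,\ v_-/3,\ (B_0-\sqrt{v_-})/2\}.$$

**Theorem 1 (Anonymous, 2027, Theorem 1).** *Let $n\ge1$ and $(a,s,b,t)\in[0,1]^4$.*

**E.** *If $v_->B_0^2$, no law satisfies the model.*

**I.** *If $v_-<B_0^2$, then*
$$\frac{c_\mu c_\pi}{50v_-}(q+\Lambda)\le R\le C_\rho(q+\Lambda).$$

**S.** *If $v_-=B_0^2$, then $q/16\le R\le q/\sqrt2$. The upper bound holds for every pair, and the pair $(\{0\},\{0\})$ gives the lower bound.*

Both lower constants are at least the original ones. In S the original is $3/128$. In I it is at most $\lambda_\rho^2m_\rho/(81920v_-)$ in the source paper's notation, while $c_\mu\ge\lambda_\rho/128$ and $c_\pi\ge\lambda_\rho m_\rho/2$.

**The boundary.** Part E follows from $|u|\le B_0$. In part S, the inequality $B_0^2\ge\mathbb ET^2=\mathbb E\pi_0^2+v$ forces $\pi_0(X)=0$ almost surely and $v=B_0^2$. Hence $TY/B_0^2$ has mean $\beta_0$ and absolute value at most one. Its average over the $2n$ observations has expected error at most $q/\sqrt2$. The lower bound is (4) below.

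**Two forms of the rate.** Consider the four pairs

$$(a,b),\qquad(a\wedge t,\,t),\qquad(s,\,b\wedge s),\qquad(s\wedge t,\,s\wedge t),\tag{1}$$

and let $S$ be the sum of their four products. The terms of $\Lambda-S=at^2+bs^2+s^2t^2$ are bounded by the last three products, so $S\le\Lambda\le2S$.

Next put

$$x=a+s+\sqrt q,\qquad y=b+t+\sqrt q.$$

Suppose $x\le y$. Then $a\vee s$ and $b\vee t$ are both at least $(a+s)/2$, and hence so are both entries of some pair in (1). Thus $(a+s)^2\le4S$ and $x^2\le8S+2q$. Since $at\le t(a\wedge t)+a^2$, we also have $ay\le S+x^2$. By symmetry,

$$ay+x^2\le17(q+S)\ \text{ if }x\le y,\qquad bx+y^2\le17(q+S)\ \text{ if }y\le x.\tag{2}$$

It remains to bound $R$ below by $q$ and by each product in (1), and above by the left sides of (2).

## 4 LOWER BOUNDS FROM ONE FAMILY

Take two mixtures of $2n$-fold products of laws in one $\mathcal P(\Gamma)$. Suppose that $\beta_0=0$ throughout the first and $\beta_0=\theta>0$ throughout the second. Integrating $|\widehat\beta|+|\widehat\beta-\theta|\ge\theta$ against the minimum of the two mixtures gives Le Cam's bound:

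$$\mathrm{TV}\le1/2\quad\Longrightarrow\quad R\ge\theta/4.\tag{3}$$

We also use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, which follows from Cauchy–Schwarz.

**The parametric term.** Let $v_-\le B_0^2$, let $X$ be constant, and take both classes to be $\{0\}$. Give signs $(\tau,\tau')$ the mass $(1+2\beta_0\tau\tau')/4$, with $\beta_0\in\{0,q/4\}$. Put $T=\sqrt{v_-}\,\tau$ and $Y=\sqrt{v_-}\,\tau'/2$. Both laws satisfy the model with zero nuisances. The divergence between the two samples is $\chi^2=(1+q^2/4)^{2n}-1\le e^{1/2}-1<1$. Therefore

$$R\ge q/16.\tag{4}$$

**Proposition 2 (Two free amplitudes).** *Let $v_-<B_0^2$, $A,B\in[0,1]$ and $\sigma=A\vee B$. Suppose that*

$$(A\le a\ \text{ or }\ \sigma\le s)\qquad\text{and}\qquad(B\le b\ \text{ or }\ \sigma\le t).$$

*Then $R\ge c'AB$, where $c'=c_\mu c_\pi/(5v_-)$.*

*Proof.* Since $c'\le1/45$, (4) settles the case $AB<q$. We may therefore assume $AB\ge q$, so that $n\sigma^2\ge1$. Set

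$$\eta=c_\mu A,\qquad\gamma=c_\pi B,\qquad L=\sqrt{v_-+\gamma^2},\qquad\theta=\gamma\eta/L^2,\qquad p=\lceil4e^{2n\sigma^2}\rceil.$$

Because $c_\pi\le(1\wedge v_-)/3\le\sqrt{v_-}/3$, both $\eta$ and $\gamma/L$ are at most $\sigma/3$, and $L^2\le10v_-/9$.

*The laws.* Identify $2^p$ points of $\mathcal X$ with $\{\pm1\}^p$. Let $\phi_j$ be the $j$th coordinate, extended by zero. Define $P_{0j}$ and $P_{1j}$ by their densities with respect to the uniform law of $(X,T,Y)$ on $\{\pm1\}^p\times\{\pm L\}\times\{\pm1\}$:

$$p_{0j}=\Big(1+\frac{\gamma\phi_jT}{L^2}\Big)(1+\eta\phi_jY),\qquad p_{1j}=\Big(1+\frac{\gamma\phi_jT}{L^2}\Big)(1+\theta TY).$$

All factors are positive, and $X$ is uniform. The first factor gives $\pi_0=\gamma\phi_j$ and $v=L^2-\gamma^2=v_-$. The second gives $(\beta_0,\mu_0)=(0,\eta\phi_j)$ under $P_{0j}$ and $(\theta,0)$ under $P_{1j}$. The envelopes hold because $L+\gamma\le\sqrt{v_-}+2\gamma\le B_0$, $|\varepsilon|\le2$ and $\theta\le1/9$.

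*The classes.* If $A\le a$, take $\mathcal G_\mu=\{0\}$. It has zero complexity and approximation error at most $\eta\le a$. Otherwise $\sigma\le s$, and we take $\mathcal G_\mu=\{0,\eta\phi_1,\dots,\eta\phi_p\}$. This class is bounded by $B_{\mathcal G}$ and contains every $\mu_0$ above. Since $2\log(2p)\le2\log10+4n\sigma^2\le9n\sigma^2$, for $\delta\ge s$ we have

$$\mathfrak R(\delta;\Delta\mathcal G_\mu)\le2\eta\sqrt{2\log(2p)/n}\le6c_\mu\sigma^2\le3c_{\rm rad}s\delta.$$

Choose $\mathcal G_\pi$ in the same way, with $(B,b,t,\gamma)$ in place of $(A,a,s,\eta)$. These finite classes are their own cores, and all $2p$ laws lie in $\mathcal P(\Gamma)$.

*The distance.* Let $Q$ have density $1+\theta TY$. Since $\phi_j^2=1$ on the support,

$$\frac{dP_{\ell j}}{dQ}=1+\phi_j(X)h_\ell(T,Y),\qquad h_0=\frac{\gamma T/L^2+\eta Y}{1+\theta TY},\qquad h_1=\frac{\gamma T}{L^2}.$$

Here $|\theta TY|\le1/9$, so $|h_\ell|\le\sigma$. Under $Q$, the $\phi_j(X)$ are independent uniform signs, independent of $(T,Y)$. Thus

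$$\mathbb E_Q(1+\phi_jh_\ell)(1+\phi_kh_\ell)=1+\mathbf 1\{j=k\}\,\mathbb E_Qh_\ell^2,$$

and consequently

$$\chi^2\Big(\frac1p\sum_jP_{\ell j}^{\otimes2n},\ Q^{\otimes2n}\Big)=\frac{(1+\mathbb E_Qh_\ell^2)^{2n}-1}{p}\le\frac14.$$

Each mixture is within $1/4$ of $Q^{\otimes2n}$ in total variation. Now (3) gives $R\ge\theta/4\ge c'AB$. ∎

**Assembly.** Each pair in (1) satisfies the hypothesis of Proposition 2. Averaging these four bounds and (4) gives $R\ge c'(q+S)/5\ge c'(q+\Lambda)/10$. This is the lower bound in I.

## 5 CALIBRATION IN EXPECTATION

Fix $\Gamma$ and $P\in\mathcal P(\Gamma)$, and replace each class by its core. Approximation errors are unchanged by dominated convergence, and complexities cannot increase.

To *minimize* over an enumerated set will mean to take its first element whose objective is less than the infimum plus $q$. This is a Borel operation, so all rules below are Borel.

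Let $P_1,P_2$ be the empirical averages on the two halves. We identify a function with its vector of values on $\mathcal D_1$, and write $\langle f,g\rangle=P_1(fg)$ and $\|f\|_n^2=P_1f^2$. Note that $\sqrt q\le x,y\le3$.

**Two regressions.** Let $\mathcal J=\{\beta T+g(X):\beta\in\mathbb Q\cap[-3,3],\ g\in\mathcal G_\mu\}$. We treat the following two rows together.

| Row | Response $U$ | Design $V$ | $m=\mathbb E(U\mid V)$ | Class $\mathcal G$ | $e$ | $r$ |
|---|---|---|---|---|---|---|
| Outcome | $Y$ | $(X,T)$ | $\beta_0T+\mu_0$ | $\mathcal J$ | $a+q$ | $x$ |
| Treatment | $T$ | $X$ | $\pi_0$ | $\mathcal G_\pi$ | $b+q$ | $y$ |

In each row, some fixed $g^*\in\mathcal G$ satisfies $\|g^*-m\|_2\le e\le r$, and

$$\mathfrak R(\delta;\Delta\mathcal G)\lesssim r\delta\qquad(\delta\ge r).\tag{5}$$

For the treatment row, (5) follows directly from the certificate. For the outcome row, every function $j=\beta T+f(X)$ satisfies

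$$\beta=P(uj)/v,\qquad\text{and hence}\qquad|\beta|+\|f\|_2\le C\|j\|_2,\tag{6}$$

where $C\ge1$ depends only on $\rho$. Thus $\mathfrak R(\delta;\Delta\mathcal J)\le C\delta B_0q+\mathfrak R(C\delta;\Delta\mathcal G_\mu)\lesssim x\delta$.

**Lemma 3 (Offset bound).** *In either row, let $\psi_f(z)=\psi(z,f(z))$. Suppose that $\psi(z,0)=0$ and that $\psi(z,\cdot)$ has a bounded Lipschitz constant on an interval containing the values of $\Delta\mathcal G$. Then, for $i=1,2$,*

$$\mathbb E\sup_{f\in\Delta\mathcal G}\Big\{|(P_i-P)\psi_f|-\tfrac14\|f\|_2^2\Big\}\lesssim r^2.$$

*Proof.* Let $M(\delta)$ be the supremum of $|(P_i-P)\psi_f|$ over $f\in\Delta\mathcal G$ with $\|f\|_2\le\delta$. Contraction and (5) give $\mathbb EM(\delta)\le Kr\delta$ for $\delta\ge r$, with a constant $K\ge1$. The $\psi_f$ are bounded, so Efron–Stein gives $\operatorname{Var}M(\delta)\lesssim q^2$.

Put $\delta_k=2^{k+5}Kr$, so that $\mathbb EM(\delta_k)\le\delta_k^2/32$. On the shell $\delta_{k-1}<\|f\|_2\le\delta_k$ we have $\frac14\|f\|_2^2\ge\delta_k^2/16$. The supremum in the lemma is therefore at most

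$$M(\delta_0)+\sum_{k\ge1}\big(M(\delta_k)-\mathbb EM(\delta_k)-\delta_k^2/32\big)_+.$$

Since $(\xi-h)_+\le\xi^2/(4h)$ for $h>0$, its expectation is $\lesssim r^2+\sum_kq^2/(4^kr^2)$. This is $\lesssim r^2$ because $r^2\ge q$. ∎

Let $\xi_1,\xi_2$ be fixed bounded functions of $Z$. Apply the lemma to $\xi_1f$, $\xi_2f$ and $f^2$, and use $-\|f\|_n^2\le|(P_1-P)f^2|-\|f\|_2^2$. This gives

$$\mathbb E\sup_{f\in\Delta\mathcal G}\big\{|(P_1-P)(\xi_1f)|+|(P_2-P)(\xi_2f)|-\|f\|_n^2\big\}\lesssim r^2.\tag{7}$$

**Initial fits.** In either row, let $\widehat g$ minimize $P_2(U-g)^2$ over $\mathcal G$. Take $\psi_f=f^2-2f(U-g^*)$. At $f=\widehat g-g^*$ we have $P_2\psi_f\le q$ and $P\psi_f\ge\frac12\|f\|_2^2-2e^2$. Hence

$$\tfrac14\|f\|_2^2\le q+2e^2+\big\{(P-P_2)\psi_f-\tfrac14\|f\|_2^2\big\}.$$

Lemma 3 and the independence of the halves give

$$\mathbb E\|\widehat g-g^*\|_n^2=\mathbb E\|\widehat g-g^*\|_2^2\lesssim r^2.\tag{8}$$

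Call the two fits $\bar\beta T+\widehat\mu$ and $\widehat\pi$. By (6) and (8),

$$\mathbb E(\bar\beta-\beta_0)^2+\mathbb E\|\widehat\mu-\mu_0\|_n^2\lesssim x^2,\qquad\mathbb E\|\widehat\pi-\pi_0\|_n^2\lesssim y^2.\tag{9}$$

Put $\widehat v=v_-\vee\|T-\widehat\pi\|_n^2$. Given $\mathcal D_2$, the bounded average $\|T-\widehat\pi\|_n^2$ has mean $v+\|\widehat\pi-\pi_0\|_2^2$ and variance $\lesssim q^2$. Therefore

$$\mathbb E(\widehat v-v)^2\lesssim\mathbb E|\widehat v-v|\lesssim y^2.\tag{10}$$

**Lemma 4 (Replacing an unknown weight).** *In either row, let $\alpha$ be a function of $V$ and let $\widetilde r>0$. Let $\widetilde\alpha\in\mathbb R^n$ and the bounded numbers $\ell(f)$, $f\in\Delta\mathcal G$, be Borel functions of $\mathcal D_2$ and the design values $V_1,\dots,V_n$ in $\mathcal D_1$. Put*

$$H(w)=\sup_{f\in\Delta\mathcal G}\big\{|\ell(f)-\langle w,f\rangle|-\|f\|_n^2\big\},$$

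*and let $\widehat w$ minimize $(r/\widetilde r)^2\|w-\widetilde\alpha\|_n^2+H(w)$ over $\mathbb Q^n$. If $\mathbb E\|\widetilde\alpha-\alpha\|_n^2\lesssim\widetilde r^{\,2}$ and $\mathbb EH(\alpha)\lesssim r^2$, then*

$$\mathbb E|\langle\widehat w-\alpha,\ U-\widehat g\rangle|\lesssim e\widetilde r+r^2.$$

*Proof.* The function $H$ is continuous, and it is nonnegative because $0\in\Delta\mathcal G$. The objective at $\widehat w$ thus exceeds its value at $\alpha$ by at most $q\le r^2$. It follows that

$$\mathbb E\|\widehat w-\alpha\|_n^2\lesssim\widetilde r^{\,2},\qquad\mathbb EH(\widehat w)\lesssim r^2.$$

Split $U-\widehat g=(U-m)+(m-g^*)+(g^*-\widehat g)$. Given $\mathcal D_2$ and the design, $\widehat w-\alpha$ is fixed, while $U-m$ has independent, centered, bounded entries. The first part therefore contributes $\lesssim q\widetilde r\le e\widetilde r$. The second contributes $\lesssim e\widetilde r$ by Cauchy–Schwarz. The third lies in $\Delta\mathcal G$, so

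$$|\langle\widehat w-\alpha,\ g^*-\widehat g\rangle|\le H(\widehat w)+H(\alpha)+2\|g^*-\widehat g\|_n^2.$$

By (8), the right side has expectation $\lesssim r^2$. ∎

**The case $x\le y$.** Use the outcome row with

$$\alpha=u/v,\qquad\widetilde\alpha=(T-\widehat\pi)/\widehat v,\qquad\ell(\beta T+f)=\beta,\qquad\widetilde r=y.$$

The first hypothesis of Lemma 4 follows from (9) and (10). By (6), $\ell(j)-\langle\alpha,j\rangle=(P-P_1)(\alpha j)$, so the second follows from (7). Define

$$\widehat\beta=\bar\beta+\langle\widehat w,\ Y-\bar\beta T-\widehat\mu\rangle.$$

With $\alpha$ in place of $\widehat w$, this statistic has mean $\beta_0$ and variance $\lesssim q^2$ given $\mathcal D_2$. Hence

$$\mathbb E|\widehat\beta-\beta_0|\lesssim q+(a+q)y+x^2\lesssim ay+x^2.$$

**The case $y<x$.** Use the treatment row with

$$\alpha=\mathbb E(Y\mid X)=\beta_0\pi_0+\mu_0,\qquad\widetilde\alpha=\bar\beta\widehat\pi+\widehat\mu,\qquad\ell(f)=P_2(Yf),\qquad\widetilde r=x.$$

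The first hypothesis follows from (9). Since $\ell(f)-\langle\alpha,f\rangle=(P_2-P)(Yf)-(P_1-P)(\alpha f)$, the second follows from (7). Define

$$\widehat\beta=\langle Y-\widehat w,\ T-\widehat\pi\rangle/\widehat v.$$

We have $Y-\alpha=\beta_0u+\varepsilon$. So with $\alpha$ in place of $\widehat w$, the numerator has mean $\beta_0v$ and variance $\lesssim q^2$ given $\mathcal D_2$. Using $\widehat v\ge v_-$ and (10),

$$\mathbb E|\widehat\beta-\beta_0|\lesssim q+(b+q)x+y^2+\mathbb E|\widehat v-v|\lesssim bx+y^2.$$

Neither rule uses $\alpha$ or $g^*$, and all constants are uniform in $\Gamma$ and $P$. By (2), the upper bound in I follows. **This completes the proof of Theorem 1.** ∎

## 6 REMOVING THE BUDGET INPUTS

Let $W=\min\{a(b+t)+(a+s)^2,\ b(a+s)+(b+t)^2\}$.

**Theorem 5 (Anonymous, 2027, Theorem 4).** *For each $(\Gamma,\rho,n)$, a single Borel rule has expected absolute error $\lesssim q+W$ for every budget tuple and every compatible law.*

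We keep the conventions and the fit $(\bar\beta,\widehat\mu)$ of Section 5, which use no budgets. Two more textbook facts are needed. Let $\xi$ have independent centered coordinates in $[-B,B]$, and let $N$ be a seminorm that is $L$-Lipschitz in the Euclidean norm. Then

$$\mathbb EN(\xi)\le2B\,\mathbb EN(\epsilon),\qquad\operatorname{Var}N(\xi)\le4B^2L^2\tag{11}$$

(Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.4; Boucheron et al., 2013, Theorem 3.17).

**The rule.** For $\nu\in\{\mu,\pi\}$, put

$$\kappa_\nu=q+\mathbb E_\epsilon\sup_{f\in\Delta\mathcal G_\nu}\{16B_0\langle\epsilon,f\rangle-\|f\|_n^2\},\qquad N_\nu(w)=\sup_{f\in\Delta\mathcal G_\nu}\frac{|\langle w,f\rangle|}{\|f\|_n^2+\kappa_\nu}.$$

Define the open set

$$\mathcal K=\{w\in\mathbb R^n:\ \|w\|_n<2B_0,\ \ \langle w,T\rangle>v_-/2,\ \ N_\mu(w)\vee N_\pi(w)<1/3\}.$$

Let $D=7B_0+B_{\mathcal G}$. For each $k\ge0$, let $d_k$ minimize

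$$G(d)=\sup_{f\in\Delta\mathcal G_\pi}\big\{|P_2[(Y-\bar\beta T)f]-\langle\widehat\mu+d,f\rangle|-\|f\|_n^2\big\}$$

over rational vectors with $\|d\|_n\le2^{-k}D$. Then let $(\widetilde g,\widetilde w)$ minimize

$$J(g,w)=\|T-g-w\|_n+|\langle w,g\rangle|+\sup_{k\ge0}2^k\big(|\langle w,d_k\rangle|-q\big)_+$$

over $\mathcal G_\pi\times(\mathcal K\cap\mathbb Q^n)$. Output $\langle\widetilde w,Y-\widehat\mu\rangle/\langle\widetilde w,T\rangle$ clipped to $[-3,3]$, or zero if $\mathcal K$ is empty.

*Proof of Theorem 5.* Fix core functions $g_\mu,g_\pi$ within $a+q$ and $b+q$ of $\mu_0,\pi_0$. Appending a sign to each observation in (7) gives $\mathbb E\kappa_\mu\lesssim x^2$ and $\mathbb E\kappa_\pi\lesssim y^2$, since $\Delta\mathcal G_\mu\subset\Delta\mathcal J$.

*Feasibility of $u$.* Condition on the covariates. If $\Sigma\ge0$ is the supremum in the definition of $\kappa_\nu$, then $16B_0N_\nu(\epsilon)\le1+\Sigma/\kappa_\nu$. Hence $\mathbb E_\epsilon N_\nu(\epsilon)\le1/(8B_0)$. The Euclidean Lipschitz constant of $N_\nu$ is at most $1/(2\sqrt{n\kappa_\nu})$. By (11), $N_\nu(u)$ has conditional mean at most $1/4$ and conditional variance at most $B_0^2q$.

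Unconditionally, $\langle u,T\rangle$ has mean $v$ and variance $\lesssim q^2$. Chebyshev's inequality now gives $\Pr(u\notin\mathcal K)\lesssim q$. The loss is at most six, so this event costs $\lesssim q$. Below, expectations involving $(\widetilde g,\widetilde w)$ are restricted to $\{u\in\mathcal K\}$.

*Comparison with $(g_\pi,u)$.* By continuity in $w$, we have $J(\widetilde g,\widetilde w)\le J_*:=J(g_\pi,u)+q$. The $d_k$ depend only on $\mathcal D_2$ and the covariates, so $\mathbb E\langle u,d_k\rangle^4\lesssim16^{-k}q^4$. Since $(|\xi|-q)_+^2\le\xi^4/q^2$, the last term of $J(g_\pi,u)$ has second moment $\lesssim\sum_k4^{-k}q^2$. Thus $\mathbb EJ_*^2\lesssim(b+q)^2$.

Write $\widetilde w-u=f+z$, where

$$f=g_\pi-\widetilde g,\qquad z=(\pi_0-g_\pi)-(T-\widetilde g-\widetilde w),\qquad\|z\|_n\le2J_*.$$

Both $\widetilde w$ and $u$ lie in $\mathcal K$, so

$$\|f\|_n^2=\langle\widetilde w-u-z,f\rangle\le\tfrac23(\|f\|_n^2+\kappa_\pi)+2J_*\|f\|_n.$$

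Hence $\|f\|_n^2+\|\widetilde w-u\|_n^2\lesssim\kappa_\pi+J_*^2$, which has expectation $\lesssim y^2$.

The estimation error is at most $(2/v_-)|\langle\widetilde w,\varepsilon+\mu_0-\widehat\mu\rangle|$. Neither $\widetilde w$ nor the event $\{u\in\mathcal K\}$ depends on the outcomes in $\mathcal D_1$, so $\varepsilon$ contributes $\lesssim q$. We bound the remaining term in two ways.

*First bound.* Decompose

$$\langle\widetilde w,\mu_0-\widehat\mu\rangle=\langle\widetilde w,g_\mu-\widehat\mu\rangle+\langle\widetilde w-u,\mu_0-g_\mu\rangle+\langle u,\mu_0-g_\mu\rangle.$$

The first term has absolute value at most $\|g_\mu-\widehat\mu\|_n^2+\kappa_\mu$. By (9), Cauchy–Schwarz and centering, the sum has expected absolute value $\lesssim x^2+(a+q)y+q\lesssim ay+x^2$.

*Second bound.* Put $\zeta=\beta_0-\bar\beta$ and $d_*=\mu_0-\widehat\mu+\zeta\pi_0$. Then $\|d_*\|_n\le D$, and $\mathbb E\|d_*\|_n^2\lesssim x^2$ by (9). The expression inside the absolute value in $G(d_*)$ is

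$$(P_2-P)[(Y-\bar\beta T)f]-(P_1-P)[(\mu_0+(\beta_0-\bar\beta)\pi_0)f].$$

It is affine in $\bar\beta\in[-3,3]$. Applying (7) at the two endpoints gives $\mathbb EG(d_*)\lesssim y^2$.

Let $k$ be the largest index with $2^{-k}D\ge\|d_*\|_n\vee q$. It depends only on $\mathcal D_2$ and the covariates, and it satisfies $\mathbb E4^{-k}\lesssim x^2$ and $G(d_k)\le G(d_*)+q$. With $f=g_\pi-\widetilde g$ as above, use $\widetilde w=u+f+z$ and $\pi_0=\widetilde g+f+(\pi_0-g_\pi)$ to obtain

$$\begin{aligned}
|\langle\widetilde w,d_k\rangle|&\le q+2^{-k}J_*,\\
|\langle\widetilde w,d_*-d_k\rangle|&\le|\langle u,d_*-d_k\rangle|+2G(d_*)+q+2\|f\|_n^2+4D\,2^{-k}J_*,\\
|\langle\widetilde w,\zeta\pi_0\rangle|&\le|\zeta|\,\{(1+2B_0)J_*+\|f\|_n^2+\kappa_\pi\}.
\end{aligned}$$

The inner product with $u$ is conditionally centered and contributes $\lesssim q$. Also $|\zeta|\le6$ and $\mathbb E\zeta^2\lesssim x^2$. By Cauchy–Schwarz, each line has expectation $\lesssim bx+y^2$. Together the three lines bound $|\langle\widetilde w,\mu_0-\widehat\mu\rangle|$.

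The risk is therefore $\lesssim\min\{ay+x^2,\ bx+y^2\}\le4(q+W)$. ∎

## 7 RELATED WORK, LIMITATIONS, AND CONCLUSION

Gu (2025) posed the four-budget problem. Gu et al. (2026) gave nonmatching bounds and introduced quadratically offset balancing constraints for it. The rate is due to Gu (2026) for the upper bound, and to Hu & Simchi-Levi (2026) and Anonymous (2027) for the lower bound. Our contribution is the proof.

Both lower-bound papers place a hidden direction inside or outside each class. The two labels in Proposition 2 follow the source paper's O pattern. We show that this pattern alone, on a binary treatment, serves for all four placements. The second-moment calculation for a hidden coordinate is classical (Ingster & Suslina, 2003), as is two-mixture testing for such functionals (Robins et al., 2009).

The penalized program in Lemma 4 and the cross-sample choice $\ell(f)=P_2(Yf)$ come from TAME. Viewing balancing weights as an approximate Riesz representer follows Hirshberg & Wager (2021). We put the linear term inside the regression class, which removes TAME's exact normalization constraint and lets one lemma cover both branches. Lemma 3 is a peeling bound (compare Bartlett et al., 2005) for an offset process in the sense of Liang et al. (2015).

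Section 6 keeps the source paper's double calibration, which that paper credits to Liu et al. (2023), and its minimization of a free residual over propensity candidates. The explicit tolerances $\kappa_\nu$ and the dyadic directions $d_k$ are our modifications. The resulting rule needs no third sample block, star-hull fixed point or validated pilot.

**Limitations.** We do not reprove the source paper's results on a common hard pair, prescribed covariate marginals or special class geometries. None of them is part of Theorem 1. As in that paper, the estimators are Borel rules with no computational guarantee.

**Conclusion.** The four-certificate rate follows from one second-moment calculation and one weight-replacement lemma. The four nuisance terms correspond to the four ways of placing a hidden coordinate inside or outside the two classes. The two branches correspond to the two regressions in the model.
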